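# Exponential bounds for sums of random fields: a proof without chaining

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 60E15, 60G60, 60F10.

*Key words and phrases.* Bernstein's inequality, sums of random fields, metric entropy, deviation probability, sample continuity.

**Abstract**

Kurbanmuradov and Sabelfeld extended Bernstein's inequality to sums of independent copies of a centered separable random field that satisfies Bernstein's condition and has integrable metric entropy. A short self-contained proof of their theorem is given, with the same assumptions and constants. Chaining is replaced by an extremal choice: the expected maximum over $k$ points is penalized by a multiple of $\ln k$, and the best $k$ is compared with the size of a single net. Integrating over the penalty gives exactly the required entropy integral. The same estimate yields the sample continuity that the proof needs.

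## 1. Introduction

Uniform error bounds for empirical means and for Monte Carlo approximations of functions lead to the following problem. Given independent copies $\xi_1,\dots,\xi_n$ of a centered random field $\xi(t)$, $t\in T$, put

$$S_n(t)=\frac1{\sqrt n}\sum_{i=1}^n\xi_i(t),\qquad p_n(x)=P\Big\{\sup_{t\in T}|S_n(t)|\ge x\Big\}. \tag{1.1}$$

One asks for an explicit exponential bound on $p_n(x)$, valid for all $n$ and $x$. The main theorem of Kurbanmuradov and Sabelfeld [4], stated below as Theorem 1, gives such a bound under Bernstein's condition and an entropy condition.

The proof in [4] rests on two quoted results: a maximal inequality of Ostrovsky [8] and a continuity criterion of Kozachenko and Ostrovsky [3]. The standard route to maximal inequalities of this form is chaining (see [1]). One takes nets of radii $\sigma p^k$, links each net to the preceding one, expands the field along the links and shows that the remainder vanishes. Hölder's inequality with weights $(1-p)p^{k-1}$ then separates the levels. This leaves an entropy series, which has to be compared with an integral.

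A known alternative to Hölder's inequality is to estimate the mean of the supremum on an arbitrary event; see Ledoux and Talagrand [5, Section 11.1] and Massart [7], who build on Pisier [9]. We borrow this device, in the form (2.6) below. In those works it is combined with chaining, so the linked nets, the expansion, the remainder and the series are all still present.

The present paper removes these remaining steps. We consider the maximum of finitely many linear functions of a parameter $r$, and bound its slope at each $r$ by the one-line comparison (2.9). Nets of different radii are never linked, and the constants of [4] appear without further estimation.

The idea of integrating the derivative of a penalized extremal problem comes from van Handel [10], which is the closest precedent known to us. There the penalized problem concerns points of the index space and serves to construct nets for generic chaining. Here it concerns the expected maximum itself. Integrals over a continuous scale also play a central role in recent information-theoretic work on Gaussian suprema [6], [11]. All these references are given for attribution only; no result from them is assumed.

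## 2. Bernstein's inequality for random fields

A random variable $\eta$ satisfies *Bernstein's condition* with constants $\sigma,b>0$ if

$$E|\eta|^k\le \frac{k!}{2}\,\sigma^2b^{k-2},\qquad k=2,3,\dots \tag{2.1}$$

As in [4], we equip $T$ with the pseudometric

$$\rho_1(t,s)=\sup_{k\ge2}\left(\frac{2E|\xi(t)-\xi(s)|^k}{k!}\right)^{1/k}.$$

An *$\epsilon$-net* of a pseudometric space is a subset such that every point of the space is at distance at most $\epsilon$ from one of its elements. We write $N(\epsilon)$ for the least size of an $\epsilon$-net, and $H_1(\epsilon)=\ln N(\epsilon)$ in the case of $(T,\rho_1)$. Using open balls could only increase $H_1$, so that convention is covered too.

A field $X$ is *separable* (cf. [2]) if there is a countable set $D\subset T$ with the following property: outside one null event, every $t\in T$ is the limit of a sequence $t_j\in D$ along which $X(t_j)\to X(t)$. As usual, the probability space is complete, and copies of a separable field are understood to be separable.

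Finally, for $\beta>0$, $0\le\mu<1/\beta$ and $y\ge0$, let

$$\psi_\beta(\mu)=\frac{\mu^2}{2(1-\beta\mu)},\qquad 
\psi_\beta^*(y)=\sup_{0\le\mu<1/\beta}\big(\mu y-\psi_\beta(\mu)\big)=\frac{\big(\sqrt{1+2\beta y}-1\big)^2}{2\beta^2}. \tag{2.2}$$

The supremum is attained when $1-\beta\mu=(1+2\beta y)^{-1/2}$.

**Theorem 1** ([4, Theorem 1]). Suppose that the centered random field $\xi(t)$, $t\in T$, has the following properties:

(i) it is separable on $(T,\rho_1)$;

(ii) every $\xi(t)$ satisfies (2.1) with the same constants $\sigma,b>0$;

(iii) $(T,\rho_1)$ is precompact and $\int_0^1H_1(\epsilon)\,d\epsilon<\infty$.

Then for all $n\ge1$, $\beta\ge\max\{1,b/\sigma\}$ and $x\ge0$,

$$p_n(x)\le2\inf_{p\in(0,1)}\exp\left\{-n\psi_\beta^*\left(\frac{x(1-p)}{\sigma\sqrt n}\right)+\frac1{\sigma p}\int_0^{\sigma p}H_1(\epsilon)\,d\epsilon\right\}. \tag{2.3}$$

### Proof of Theorem 1

The main step is the following lemma. For an event $A$ of positive probability, write $E_AY=E(Y\mathbf 1_A)/P(A)$.

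**Lemma 1.** Let $X$ be a random field on a precompact pseudometric space $(T,\rho)$. Suppose that there are constants $\sigma>0$ and $B\ge1$ such that, for all $t,s\in T$ and $\epsilon>0$,

$$Ee^{|X(t)|/\sigma}\le B,\qquad\quad Ee^{|X(t)-X(s)|/\epsilon}\le B\quad\text{if }\rho(t,s)\le\epsilon. \tag{2.4}$$

Then for every nonempty countable $D\subset T$, every event $A$ with $P(A)>0$ and every $p\in(0,1)$,

$$(1-p)\,E_A\sup_{t\in D}|X(t)|\le\int_0^\sigma\ln\frac{B\,N(pr)}{P(A)}\,dr. \tag{2.5}$$

**Proof.** For $k\ge1$ put

$$m_k=\sup_{t_1,\dots,t_k\in T}E_A\max_{i\le k}|X(t_i)|,\qquad c_k=\ln\frac{Bk}{P(A)}\ge0 .$$

For any random variables $Y_1,\dots,Y_k$ with $Ee^{|Y_i|/\epsilon}\le B$, Jensen's inequality gives

$$E_A\max_{i\le k}|Y_i|\le\epsilon\ln\sum_{i\le k}E_Ae^{|Y_i|/\epsilon}\le\epsilon c_k. \tag{2.6}$$

Apply this first to $X(t_i)$, and then to $X(t_i)-X(s_i)$, where $s_i$ is a point nearest to $t_i$ in an $\epsilon$-net of size $N(\epsilon)$. We obtain

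$$m_k\le\sigma c_k,\qquad m_k\le m_{N(\epsilon)}+\epsilon c_k. \tag{2.7}$$

Now fix an integer $K\ge1$, let

$$G(r)=\max_{1\le k\le K}\,(m_k-rc_k),$$

and let $k(r)$ be the least index attaining the maximum. The function $G$ is continuous and piecewise linear, with slope $-c_{k(r)}$ except at finitely many points. Also $G(0)\ge m_K$, and $G(\sigma)\le0$ by (2.7). Hence

$$m_K\le G(0)-G(\sigma)=\int_0^\sigma c_{k(r)}\,dr. \tag{2.8}$$

For $r>0$ write $k=k(r)$ and $j=N(pr)$. We claim that $(1-p)c_k\le c_j$. This is clear if $j\ge k$. If $j<k$, then $j$ competes in the maximum defining $G(r)$, so (2.7) with $\epsilon=pr$ gives

$$m_j-rc_j\ \le\ m_k-rc_k\ \le\ m_j-(1-p)\,rc_k, \tag{2.9}$$

and the claim follows. Thus (2.8) yields $(1-p)m_K\le\int_0^\sigma c_{N(pr)}\,dr$ for every $K$. Since $E_A\sup_D|X|\le\sup_Km_K$ by monotone convergence, the lemma is proved. ∎

We return to the theorem. Let $Z$ be either $\xi(t)/\sigma$, or $(\xi(t)-\xi(s))/\epsilon$ with $\rho_1(t,s)\le\epsilon$. Then $EZ=0$ and $E|Z|^k\le\beta^{k-2}k!/2$ for $k\ge2$. In the first case this uses $\beta\ge b/\sigma$, and in the second it uses $\beta\ge1$. For $0\le\mu<1/\beta$, Bernstein's classical computation gives

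$$Ee^{\pm\mu Z}\le1+\frac12\sum_{k\ge2}\mu^k\beta^{k-2}=1+\psi_\beta(\mu)\le e^{\psi_\beta(\mu)}.$$

By independence and the inequality $e^{|y|}\le e^y+e^{-y}$, condition (2.4) therefore holds on $(T,\rho_1)$ for

$$X=\mu\sqrt n\,S_n,\qquad B=2e^{n\psi_\beta(\mu)}. \tag{2.10}$$

Choose a countable dense set $D\subset T$ and let $A=\{\sup_D|S_n|\ge x\}$. If $P(A)>0$, then $E_A\sup_D|X|\ge\mu\sqrt n\,x$, and Lemma 1 gives

$$(1-p)\mu\sqrt n\,x\le\sigma\ln\frac2{P(A)}+\sigma n\psi_\beta(\mu)+\frac1p\int_0^{\sigma p}H_1(\epsilon)\,d\epsilon .$$

Solving for $P(A)$, we find

$$P(A)\le2\exp\left\{-n\left(\mu\,\frac{x(1-p)}{\sigma\sqrt n}-\psi_\beta(\mu)\right)+\frac1{\sigma p}\int_0^{\sigma p}H_1(\epsilon)\,d\epsilon\right\},$$

which is also true if $P(A)=0$. The infimum of this bound over $\mu$ and $p$ is the right-hand side of (2.3).

It remains to pass from $D$ to $T$. By (2.10) with $n=1$, each separable field $\xi_i/(2\beta)$ satisfies (2.4). It is therefore almost surely continuous, by Lemma 2 below. Consequently $\sup_T|S_n|=\sup_D|S_n|$ almost surely, and $p_n(x)=P(A)$. ∎

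## 3. The sample continuity modulus

In [4] sample continuity is quoted from [3]. To keep the proof self-contained, we derive it from Lemma 1 by the usual passage to the field of increments.

**Lemma 2.** Under the assumptions of Lemma 1, suppose also that $X$ is separable and that $\int_0^1\ln N(\epsilon)\,d\epsilon<\infty$. Then $X$ is almost surely uniformly continuous on $(T,\rho)$.

**Proof.** For $\delta>0$, give the set $T_\delta=\{(t,s):\rho(t,s)<\delta\}$ the pseudometric $\max\{\rho(t,t'),\rho(s,s')\}$. By convexity of the exponential, the field $\frac12(X(t)-X(s))$ satisfies (2.4) on $T_\delta$, with the same $B$ and with $\delta$ in place of $\sigma$.

The set $T_\delta$ is covered by $N(\epsilon/2)^2$ products of balls of radius $\epsilon/2$. Choosing a point of $T_\delta$ in each product that meets it gives an $\epsilon$-net.

Let $D$ be a separability set for $X$, and let $w(\delta)$ be the supremum of $|X(t)-X(s)|$ over $T_\delta\cap D^2$. Lemma 1 with $A=\Omega$ and $p=1/2$ shows that

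$$Ew(\delta)\le4\int_0^\delta\ln\big(B\,N(r/4)^2\big)\,dr\longrightarrow0\qquad(\delta\to0). \tag{3.1}$$

Since $w$ is monotone, $w(\delta)\to0$ almost surely. Each $T_\delta$ is open in $T^2$. Hence, outside the null event in the definition of separability, $w(\delta)$ equals the supremum over all of $T_\delta$. ∎

## 4. Conclusions

Theorem 1 of [4] has been proved with its original assumptions and constants, without appeal to an external maximal inequality or continuity criterion. Its probabilistic ingredients are Bernstein's moment computation and Jensen's inequality. The work usually done by chaining is done by (2.8) and (2.9), which also explain the form of the bound. At penalty $r$, moving the points to a net of radius $pr$ costs at most the fraction $p$ of the penalty term. This accounts for both the factor $1-p$ and the average of the entropy over $(0,\sigma p)$ in (2.3).

## References

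[1] Buldygin V.V. and Kozachenko Yu.V., *Metric Characterization of Random Variables and Random Processes.* American Mathematical Society, Providence, 2000.

[2] Gikhman I.I. and Skorohod A.V., *Theory of Random Processes*, Vol. I. Nauka, Moscow, 1971 (in Russian).

[3] Kozachenko Yu.V. and Ostrovsky E.I., Banach spaces of random variables of subgaussian type. *Theor. Veroyatn. Math. Statist.*, **32** (1985), 42–53 (in Russian).

[4] Kurbanmuradov O. and Sabelfeld K., *Exponential bounds for the probability deviations of sums of random fields.* WIAS Preprint No. 1036, Berlin, 2005.

[5] Ledoux M. and Talagrand M., *Probability in Banach Spaces.* Springer, Berlin, 1991.

[6] Liu J., Two-sided bounds for entropic optimal transport via a rate-distortion integral. arXiv:2604.14061, 2026.

[7] Massart P., *Concentration Inequalities and Model Selection.* Lecture Notes in Mathematics 1896, Springer, Berlin, 2007.

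[8] Ostrovsky E.I., Exponential estimations for Banach valued random variables. *Abstracts of the 5th International Vilnius Conference on Probability Theory and Mathematical Statistics*, Vol. IV, 119–120, Vilnius, 1989 (in Russian).

[9] Pisier G., Some applications of the metric entropy condition to harmonic analysis. In *Banach Spaces, Harmonic Analysis, and Probability Theory*, Lecture Notes in Mathematics 995, 123–154, Springer, Berlin, 1983.

[10] van Handel R., Chaining, interpolation, and convexity. *J. Eur. Math. Soc.*, **20** (2018), 2413–2435; arXiv:1508.05906.

[11] Zadik I., A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.
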